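# Tight Bounds on the Generalization of Per-Input Stability via the Spectrum of the Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent robustness-based generalization bound classifies $\kappa$ random neighbors of each training sample and charges the model for the fraction of samples found to be unstable. Since the model was fitted to those samples, this fraction can understate instability on unseen data. We ask by how much, and how the answer depends on $\kappa$. For every perturbation density on every compact abelian group, including tori, pixel grids and the Boolean cube, we determine the worst-case gap for all sample sizes and all $\kappa$. The answer is a formula in the Fourier coefficients of the density, tight up to factors depending only on the instability threshold and the number of classes. It shows that the number of neighbors is a capacity parameter. In fixed dimension $d$, the gap vanishes exactly when $\kappa=o(n^2/\ln^{2d-2}n)$ for cube noise, $\kappa=o(n^{1+1/d})$ for ball noise, and $\ln\kappa=o(n^{2/d})$ for Gaussian noise. We also obtain sharp results in high dimension. The same formula gives the worst-case generalization gap of binary randomized smoothing with $\kappa$ votes.

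## 1. Introduction

Robustness-based bounds control the true error of a model through its behavior near the training samples. The original bound [2] uses a fixed partition of the sample space into $K$ clusters and pays an uncertainty term of order $\sqrt{K/n}$. Later work sharpened the uncertainty term [3] and localized the robustness term [4].

Nuhu et al. [1] let the trained model take part in forming the partition. Their *per-input resilient analyzer* draws $\kappa$ perturbed neighbors of a sample and declares it unstable if at least a fraction $\tau$ of them are misclassified. Under the 0-1 loss, their robustness term is governed by the fraction of unstable training samples. They choose $\kappa$ by weighing the reliability of the scores against computational cost.

However, $\kappa$ also has a statistical cost. The analyzer resolves misprediction probabilities to precision about $\kappa^{-1/2}$. A learner can therefore influence a verdict by moving a probability by only that amount, and it can influence more verdicts as $\kappa$ grows. This raises the following question.

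> How many neighbors can the analyzer use before its verdicts on the training set stop generalizing, and how does this depend on the perturbation?

Existing results give upper bounds for a single neighbor [6, 7] or for model classes of finite VC dimension [9]. To our knowledge, the dependence on $\kappa$ for unrestricted models has not been determined for any of the standard perturbations.

Our contributions are the following:

- We give matching upper and lower bounds on the worst-case gap for an arbitrary perturbation density (Theorem 3). There is no regularity assumption and no logarithmic loss, and the constants do not depend on the dimension.
- We derive a bound on the true error that remains valid when the stable and unstable subsets are defined by the trained model (Corollary 1).
- We evaluate the gap for cube, ball, Gaussian and product perturbations (Corollaries 2–4). Additional neighbors are cheapest under Gaussian noise in fixed dimension. In high dimension their cost is superpolynomial under Gaussian noise and linear under cube noise.

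Section 2 gives definitions and earlier bounds. Section 3 states the main result, Section 4 constructs the learner that attains it, and Section 5 evaluates it. Section 6 concludes. Proofs are in Appendices A and B.

## 2. Preliminaries

This section fixes terminology and notation, recalls earlier bounds, and explains the difficulty caused by a model-dependent partition.

### 2.1. Terminology Definitions

**Neighbors:** The neighbors of an input $x$ are $x+\xi_1,\dots,x+\xi_\kappa$, where the $\xi_i$ are independent with density $p$. They are drawn afresh for each sample, after training.

**Unstable sample:** Fix $\tau\in(0,1)$. As in Algorithm 1 of [1], a sample $(x,y)$ is declared unstable if the model gives a label other than $y$ to at least $\tau\kappa$ of its neighbors. We write $\widetilde n$ for the number of training samples declared unstable.

### 2.2. Notations

The input space $G$ is a compact metrizable abelian group. Examples are the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the grid $\mathbb Z_{256}^d$ and the cube $\{0,1\}^d$. Integrals, densities, norms and the measure $|\Omega|$ of a set refer to the uniform (Haar) probability measure. The characters $\chi$ of $G$ form an orthonormal basis of $L_2$. For real $b\in L_1$, put

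$$T_bf(x)=\int b(\xi)f(x+\xi)\,d\xi,\qquad \hat b(\chi)=\int b\chi,\qquad b_x=b(\cdot-x).$$

Then $T_b\chi=\hat b(\chi)\chi$, and $T_b$ has norm at most $\|b\|_1$ on $L_2$ and $L_\infty$.

There are $L\ge2$ classes. A model is any measurable map $h=(h_1,\dots,h_L)$ from $G$ to probability vectors, and it predicts $y$ at $x$ with probability $h_y(x)$. A neighbor of $(x,y)$ is misclassified with probability

$$\gamma_h(x,y)=1-T_ph_y(x).$$

The sample is declared unstable with probability $\varphi(\gamma_h(x,y))$, where $\varphi(t)=\Pr(\mathrm{Bin}(\kappa,t)\ge\tau\kappa)$. For a training set $\mathcal S=((x_i,y_i))_{i\le n}$ drawn iid from $\mathbb P$, define

$$U(h)=\mathbb E_{\mathbb P}\,\varphi(\gamma_h(x,y)),\qquad U_{\mathcal S}(h)=\frac1n\sum_{i=1}^n\varphi(\gamma_h(x_i,y_i)).$$

**Definition 1 (Stability Gap).**
$$\Delta(n,\kappa)=\sup_{\mathbb P}\ \mathbb E_{\mathcal S}\sup_h\,\big(U(h)-U_{\mathcal S}(h)\big).$$

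The functions $\gamma_h(\cdot,y)$ are equicontinuous, so the inner supremum is uniformly approximated by a maximum over finitely many models. Hence it is measurable, and $\Delta$ equals the supremum of $\mathbb E[U(\mathcal A_{\mathcal S})-\widetilde n/n]$ over all distributions and all learning algorithms $\mathcal A$.

We write $s=\sqrt\kappa$. The positive constants $c_\tau,C_\tau$ depend only on $\tau$ and may change between lines. The symbol $\asymp$ denotes equality up to constant factors.

### 2.3. Robustness-based and smoothing-based generalization bounds

Let $\mathcal R$ and $\hat{\mathcal R}_{\mathcal S}$ denote the expected and empirical risks.

**Theorem 1 (Xu & Mannor [2]).** *Fix a partition into $K$ clusters and a loss with values in $[0,1]$. Suppose that the loss of $\mathcal A_{\mathcal S}$ at each training sample differs by at most $\epsilon(\mathcal S)$ from its loss anywhere in the same cluster. Then, with probability at least $1-\delta$,*
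$$\mathcal R(\mathcal A_{\mathcal S})\le\hat{\mathcal R}_{\mathcal S}(\mathcal A_{\mathcal S})+\epsilon(\mathcal S)+\sqrt{\frac{2K\ln2+2\ln(1/\delta)}n}.$$

Theorem 5 of [1] proposes the refinement

$$\mathcal R(\mathcal A_{\mathcal S})\le\hat{\mathcal R}_{\mathcal S}(\mathcal A_{\mathcal S})+\sum_j\frac{\hat n_j}n\hat\epsilon_j+\sum_j\frac{\widetilde n_j}n\widetilde\epsilon_j+u_3(K,\mathcal S,\delta).\tag{1}$$

Here $\hat n_j,\widetilde n_j$ are the sample counts of the stable and unstable clusters, $\hat\epsilon_j,\widetilde\epsilon_j$ are their loss variations, and $u_3$ is the uncertainty term of [3].

For $\kappa=1$ and a constant label, $\sup_h(U-U_{\mathcal S})$ is the total variation distance between the smoothed empirical and true input distributions. The following is known about that distance.

**Theorem 2 (Goldfeld et al. [7], Proposition 2).** *Let $P$ be a subgaussian distribution on $\mathbb R^d$ with empirical measure $P_n$, and let $\mathcal N_\sigma=\mathcal N(0,\sigma^2I_d)$. Then $\mathbb E\|P_n*\mathcal N_\sigma-P*\mathcal N_\sigma\|_{\rm TV}\le C/\sqrt n$, where $C$ depends on $\sigma$, $d$ and the subgaussian constant.*

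Pinot et al. [6] bound the generalization gap of noise-injected classifiers, also with one neighbor, through covering numbers of the inputs. The limit $\kappa\to\infty$ gives, apart from ties, the probabilistically robust loss of Robey et al. [8]. Raman et al. [9] show that finite VC dimension does not suffice for proper learning under that loss, but does suffice for Lipschitz functions of $\gamma_h$.

### 2.4. Model-dependent partitions and their main difficulty

The term $u_3$ comes from multinomial concentration, which requires a partition fixed before sampling. The stable region does not meet this requirement.

For example, let $x$ be uniform on $\mathbb T^d$, let $y=1$, and let $p$ be uniform on a centered cube of side $\varepsilon$. Consider the model that predicts $1$ exactly on the $n$ cubes around the training inputs. It has no training errors and no unstable training samples, but its risk is at least $1-n\varepsilon^d$. Take $K=1$, and let the stable region consist of correctly classified points, as in the introduction of [1]. The right side of (1) is then $O(n^{-1/2})$ for fixed $\delta$, while the left side tends to $1$ as $d\to\infty$.

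Thus (1) needs an additional term when the split depends on the trained model. The quantity $\Delta$ measures this effect.

## 3. Number of Neighbors and Generalization

In this section we state the formula for $\Delta$ and compare it with earlier bounds.

### 3.1. Spectral Bounds on the Stability Gap

**Definition 2 (Spectral Uncertainty Term).** For $m\ge1$ and real $w\in L_2(G)$, let

$$K_m(w)=\sum_\chi\min\{m,\ \kappa|\hat w(\chi)|^2\},\qquad \Psi_m(n,\kappa)=\inf_w\left\{\sqrt\kappa\,\|p-w\|_1+\sqrt{\frac{K_m(w)}n}\right\}.$$

**Theorem 3 (Characterization of the Stability Gap).** *For every $G$, every density $p$, and all $L\ge2$, $n\ge1$ and $\kappa\ge1$,*

$$c_\tau\min\{1,\Psi_1(n,\kappa)\}\ \le\ \Delta(n,\kappa)\ \le\ C_\tau\min\{1,\Psi_L(n,\kappa)\}.\tag{2}$$

*Since $\Psi_L\le\sqrt L\,\Psi_1$, we have $\Delta\asymp\min\{1,\Psi_1\}$ with constants depending only on $\tau$ and $L$. If $G$ is infinite, the lower bound also holds for deterministic models.*

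The formula has the shape of the bound in Theorem 1, with $K_1(w)$ as an effective number of clusters. It separates three effects:

- Firstly, part of the perturbation may be discarded, at a cost of $\sqrt\kappa$ times its mass.
- Secondly, each remaining frequency that the analyzer can resolve, meaning $|\hat w(\chi)|\ge\kappa^{-1/2}$, counts as one cluster.
- Lastly, the unresolved frequencies act collectively, and each counts as $\kappa|\hat w(\chi)|^2$ of a cluster.

Section 5 gives a standard perturbation for which each effect is decisive.

**Corollary 1 (Risk Bound with a Model-Dependent Split).** *For every learning algorithm, with probability at least $1-\delta$ over the training set and its neighbors,*

$$U(\mathcal A_{\mathcal S})\le\frac{\widetilde n}n+C_\tau\Psi_L(n,\kappa)+\sqrt{\frac{2\ln(2/\delta)}n}.\tag{3}$$

*If $\tau\le1/2$, the right side also bounds the 0-1 risk of the plurality vote of $\mathcal A_{\mathcal S}$ over $\kappa$ neighbors. Adding the probability that $\mathcal A_{\mathcal S}$ disagrees with this vote gives a bound on $\mathcal R(\mathcal A_{\mathcal S})$.*

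The disagreement probability can be estimated from unlabeled inputs.

**Remark 1 (Randomized Smoothing).** For $L=2$, $\tau=1/2$ and odd $\kappa$, $U(h)$ is exactly the risk of the majority vote over $\kappa$ neighbors. This is the Monte Carlo form of randomized smoothing [5], without abstention. Theorem 3 determines its worst-case generalization gap over all base classifiers up to absolute constants.

### 3.2. Comparison with Contraction, Covering and Entropy Bounds

The function $\varphi$ is $O(\sqrt\kappa)$-Lipschitz. Contraction, as used in [9] and for sampled votes in [10], therefore turns a one-neighbor bound such as Theorem 2 into a bound of order $\sqrt{\kappa/n}$. This vanishes only when $\kappa=o(n)$. Covering arguments in the manner of [2, 6] need cells of diameter $o(\kappa^{-1/2})$, and hence $\kappa=o(n^{2/d})$. For $d\ge2$, all three thresholds in Table 1 below lie beyond both ranges.

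Several ingredients of our proof are classical. Truncated eigenvalue sums describe the local complexity of kernel classes [11]. Discarding an atypical part of a density is the standard step in channel resolvability [14, 15]. Entropy estimates for kernel and multiplier operators [12, 13] are close in spirit to our fixed-dimension examples.

The main new step is the lower bound for arbitrary $p$. A model must be bounded pointwise, so lower bounds for an $L_2$ ball do not apply to it. Theorem 3 shows that the $L_1$ term in $\Psi_1$ accounts for the whole effect of this constraint.

## 4. Construction of the Worst-Case Learner

In this section we describe the learner behind the lower bound. The inputs are uniform on $G$ and every label is $1$. The learner keeps the scores near $\tau$ and lowers them slightly at the training inputs.

### 4.1. Regularized learner

Put

$$b=s(p-1),\qquad B=T_b,\qquad Q(f)=\|f\|_2^2+\|Bf\|_2^2,\qquad \alpha=\tfrac12\min\{\tau,1-\tau\}.$$

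**Algorithm 1.** *Input:* $x_1,\dots,x_j$ and a regularization level $N>0$.

1. Let $f_j$ maximize $J_j(f)=\sum_{i\le j}Bf(x_i)-\frac N2Q(f)$ subject to $|f|\le1$.
2. Return the model $h^{(j)}$ with $h^{(j)}_1=1-\tau+\frac\alpha2\big(f_j-\int f_j\big)$ and $h^{(j)}_2=1-h^{(j)}_1$.

Writing $u_j=Bf_j$, this model has scores

$$\gamma_{h^{(j)}}(x,1)=\tau-\frac{\alpha\,u_j(x)}{2s}.\tag{4}$$

### 4.2. Influence of one sample

For real $v\in L_2$, define

$$\rho(v)=\sum_\chi\min\{1,|\hat v(\chi)|^2\},\qquad \Theta(N)=\inf_v\left\{\|b-v\|_1+\frac{\rho(v)}N\right\}.$$

The stability argument of Bousquet and Elisseeff [16] will show that adding $x_j$ raises the value at $x_j$ by at most $5\Theta(N)$. We need a matching lower bound, although the learner can adjust $f_{j-1}$ freely only where the constraint $|f|\le1$ is slack. The next lemma shows that every large set leaves enough room.

**Lemma 1 (Influence Through a Large Set).** *For measurable $\Omega\subseteq G$, let*
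$$\Gamma_\Omega(x)=\max\left\{Bg(x)-\tfrac N2Q(g):\ |g|\le\tfrac12\mathbf 1_\Omega\right\}.$$
*If $|\Omega|\ge3/4$ and $\Gamma_\Omega\le1/8$ everywhere, then $\int\Gamma_\Omega\ge\Theta(N)/580$.*

The proof uses the optimality conditions to decompose $B$ on $\Omega$. Averaging this decomposition over translations produces a function $v$ that is admissible in $\Theta(N)$.

## 5. Bounds Evaluation on Standard Perturbations

In this section we evaluate Theorem 3 analytically. The computations are in Appendix B.

### 5.1. Fixed dimension

**Corollary 2 (Neighbor Budgets).** *Let $G=\mathbb T^d$, $0<\varepsilon<1/2$ and $\sigma>0$. For each perturbation in Table 1,*
$$\Delta(n,\kappa)\asymp\min\big\{1,\sqrt{K_{\rm eff}(\kappa)/n}\big\},$$
*with constants independent of $n$ and $\kappa$.*

**Table 1.** Effective number of clusters and admissible number of neighbors.

| Perturbation | $K_{\rm eff}(\kappa)$ | $\Delta\to0$ as $n\to\infty$ if and only if |
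|---|---|---|
| Uniform on a Euclidean ball of radius $\varepsilon$ | $\kappa^{d/(d+1)}$ | $\kappa=o(n^{1+1/d})$ |
| Uniform on a cube of side $\varepsilon$ | $\sqrt\kappa\,(\ln e\kappa)^{d-1}$ | $\kappa=o(n^2/\ln^{2d-2}n)$ |
| $\mathcal N(0,\sigma^2I_d)$ modulo $1$ | $(\ln e\kappa)^{d/2}$ | $\ln\kappa=o(n^{2/d})$ |

### 5.2. High dimension

The experiments in [1] use at most a few hundred neighbors on images of very large dimension. Because the constants in (2) are dimension-free, this regime can also be resolved.

**Corollary 3 (Cube Perturbations).** *Let $p$ be uniform on a cube of side $\varepsilon<1/2$ in $\mathbb T^d$, and let $\kappa\le(3/2)^d$. Then*
$$\Delta(n,\kappa)\asymp\min\left\{1,\sqrt{\frac{\kappa\,\varepsilon^{-d}}n}\right\},$$
*with constants depending only on $\tau$, for any number of classes.*

**Corollary 4 (Product Perturbations).** *Let $q$ be a fixed nonconstant density on a compact metrizable abelian group $G_0$, bounded above and away from zero. Let $G=G_0^d$ and $p=q^{\otimes d}$, and put*
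$$I=\int q\ln q,\qquad V=\int q\,(\ln q-I)^2.$$
*Suppose that $d,\kappa\to\infty$ with $\ln\kappa=o(d)$, and that for a fixed real $\beta$,*
$$\ln n=dI+(\beta+o(1))\sqrt{dV\ln\kappa}.$$
*Then $\Delta\to0$ if $\beta>1$, and $\liminf\Delta\ge c_\tau$ if $\beta<1$. Both statements hold for any number of classes.*

This covers wrapped Gaussian noise and independent bit flips. The numbers $I$ and $V$ are the capacity and dispersion of the additive noise channel [17], and $dI$ is its classical resolvability threshold [14]. The corollary identifies how the number of neighbors shifts that threshold.

### 5.3. Results and discussion

The resolved frequencies determine the rates in Table 1. The unresolved frequencies determine Corollary 3, and the discarded mass determines Corollary 4.

The ranking of perturbations depends on the regime. In fixed dimension, Gaussian noise tolerates far more neighbors than cube noise. In high dimension, replacing $\kappa$ by $\kappa^2$ multiplies the required sample size by order $\kappa$ for cube noise. For Gaussian noise the factor is
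$$\exp\big((\sqrt2-1+o(1))\sqrt{dV\ln\kappa}\big),$$
which exceeds every fixed power of $\kappa$.

These are worst-case statements. They are compatible with the observation in [1] that the unstable fraction of particular pretrained networks changes little with $\kappa$. However, Corollary 3 shows that a correction to $\widetilde n/n$ that is fixed in advance, and valid for all learners and distributions, is small only when $n\gg\kappa\varepsilon^{-d}$.

## 6. Conclusion

We determined how far the fraction of unstable training samples can understate instability on unseen data. One spectral formula gives the answer for every perturbation density, sample size and number of neighbors. It yields a valid bound for model-dependent splits and sharp limits on the number of neighbors.

The results have limitations. They concern unrestricted models, worst-case distributions and additive perturbations on a group, and the constants are not optimized. They do not give numerically useful certificates at ImageNet scale, where further information about the learner or the data is necessary. The two sides of (2) can also differ by a factor of order $\sqrt L$, although this does not occur in Corollaries 3 and 4. The sharp dependence on $L$ and the case of input-dependent perturbations remain open.

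## Appendix A. Proof of Theorem 3, Lemma 1 and Corollary 1

We begin with three auxiliary lemmas.

**Lemma 2.** *We have $0\le\varphi'\le C_\tau s$ on $[0,1]$, and $\varphi'(t)\ge c_\tau s$ whenever $|t-\tau|\le\alpha/s$.*

*Proof.* With $k=\lceil\tau\kappa\rceil$,
$$\varphi'(t)=\kappa\binom{\kappa-1}{k-1}t^{k-1}(1-t)^{\kappa-k}.$$
Let $\kappa$ be large in terms of $\tau$. The maximum is attained at $t_*=(k-1)/(\kappa-1)=\tau+O(1/\kappa)$, and Stirling's formula gives $\varphi'(t_*)\asymp s$. On $[\tau-\alpha,\tau+\alpha]$ we have $(\ln\varphi')''\ge-\kappa/\alpha^2$. If $|t-\tau|\le\alpha/s$, then $|t-t_*|\le2\alpha/s$, so $\varphi'(t)\ge e^{-2}\varphi'(t_*)$. The finitely many remaining $\kappa$ are covered because $\varphi'$ is continuous on $[0,1]$ and positive on $(0,1)$. ∎

**Lemma 3.** *Let $a\in L_1$ and $v\in L_2$ be real, with $\eta=\|a-v\|_1\le1$. For every bounded $g$ and every $x$,*
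$$|T_ag(x)|\le\eta\|g\|_\infty+\sqrt{\rho(v)}\,\big(2\|g\|_2+\|T_ag\|_2\big).$$

*Proof.* Expand $g=\sum_\chi g_\chi\chi$. Since $v\in L_2$, we have $T_vg(x)=\sum_\chi\hat v(\chi)g_\chi\chi(x)$ at every $x$. Write $|\hat v|=\min\{1,|\hat v|\}\max\{1,|\hat v|\}$ and apply Cauchy–Schwarz to get
$$|T_vg(x)|\le\sqrt{\rho(v)}\,\big(\|g\|_2+\|T_vg\|_2\big).$$
Finally, $\|T_vg\|_2\le\|T_ag\|_2+\eta\|g\|_2$ and $|T_{a-v}g(x)|\le\eta\|g\|_\infty$. ∎

**Lemma 4.** *Let $\mathcal C=\{g:|g|\le t\mathbf 1_\Omega\}$ with $t>0$. For each real $a\in L_1$, the functional $\int ag-\frac N2Q(g)$ has a unique maximizer $g^a\in\mathcal C$, and*
$$N\,Q(g^a-g^{a'})\le\int(a-a')(g^a-g^{a'}).$$
*In particular, $a\mapsto g^a$ is continuous from $L_1$ to $L_2$.*

*Proof.* The set $\mathcal C$ is closed, bounded and convex in $L_2$. The functional is strongly concave, and it is continuous on $\mathcal C$ by dominated convergence. It therefore has a unique maximizer. By first-order optimality, its value at $g^a$ exceeds its value at any $g\in\mathcal C$ by at least $\frac N2Q(g-g^a)$. Apply this to the pairs $(a,g^{a'})$ and $(a',g^a)$ and add. ∎

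### Proof of Lemma 1

Put $\bar\Gamma=\int\Gamma_\Omega\le1/8$. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms on $L_2$.

*Step 1: optimality conditions.* Let $g_x$ attain $\Gamma_\Omega(x)$, and define
$$m_x=Ng_x,\qquad a_x=NBg_x,\qquad e_x=\mathbf 1_\Omega\,(b_x-m_x-B^*a_x).$$
First-order optimality says that $\int e_x(g-g_x)\le0$ for every feasible $g$. Hence $\int e_xg_x=\frac12\|e_x\|_1$. By definition, we also have $\int e_xg_x=Bg_x(x)-NQ(g_x)$. Therefore

$$\Gamma_\Omega(x)=\tfrac12\|e_x\|_1+\frac{\|m_x\|_2^2+\|a_x\|_2^2}{2N}.\tag{5}$$

By Lemma 4, $m_x,a_x\in L_2$ and $e_x\in L_1$ depend continuously on $x$, so they have jointly measurable versions. Let $M,A,E$ be the integral operators with kernels $m_x(z),a_x(z),e_x(z)$. On bounded functions,

$$B\mathbf 1_\Omega=E+M+AB\mathbf 1_\Omega,\tag{6}$$

where indicators act by multiplication. From (5),
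$$\|M\|_{\rm HS}^2+\|A\|_{\rm HS}^2\le2N\bar\Gamma,\qquad \|e_x\|_1\le\tfrac14,\qquad \iint|e_x(z)|\,dz\,dx\le2\bar\Gamma.$$

*Step 2: a decomposition.* Let $\Omega'=\{z\in\Omega:\int|e_x(z)|\,dx\le1\}$ and $\omega=|\Omega'|$. Markov's inequality gives $\omega\ge1/2$. The kernel of $E\mathbf 1_{\Omega'}$ has absolute row integrals at most $1/4$ and absolute column integrals at most $1$. Schur's test therefore gives $\|E\mathbf 1_{\Omega'}\|_{\rm op}\le1/2$.

Put $W=(B-E)\mathbf 1_{\Omega'}$, which is bounded on $L_2$. By (6),
$$(\mathrm{Id}-A)W=H,\qquad\text{where } H=M\mathbf 1_{\Omega'}+AE\mathbf 1_{\Omega'}\text{ satisfies }\|H\|_{\rm HS}^2\le\tfrac52N\bar\Gamma.$$
By the singular value decomposition, $A=A_1+A_2$ with $\|A_2\|_{\rm op}\le1/2$ and $\operatorname{rank}A_1\le4\|A\|_{\rm HS}^2\le8N\bar\Gamma$. Let $\Pi$ be the orthogonal projection onto $(\ker A_1W)^\perp$, and put $Z=W(\mathrm{Id}-\Pi)$. Then $Z=(\mathrm{Id}-A_2)^{-1}H(\mathrm{Id}-\Pi)$, so

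$$W=W\Pi+Z,\qquad \|\Pi\|_{\rm HS}^2\le8N\bar\Gamma,\qquad \|Z\|_{\rm HS}^2\le10N\bar\Gamma.\tag{7}$$

*Step 3: averaging over translations.* Define
$$\bar e(\xi)=\int e_x(x+\xi)\,\mathbf 1_{\Omega'}(x+\xi)\,dx,\qquad v=b-\bar e/\omega.$$
Then $\|b-v\|_1\le4\bar\Gamma\le1/2$. For each character, $\langle B\mathbf 1_{\Omega'}\chi,\chi\rangle=\omega\hat b(\chi)$ and $\langle E\mathbf 1_{\Omega'}\chi,\chi\rangle=\int\bar e\chi$. Thus $\langle W\chi,\chi\rangle=\omega\hat v(\chi)$. Since $\chi$ is an eigenvector of $B^*$,
$$\|W^*\chi\|_2\le|\hat b(\chi)|+\tfrac12\le|\hat v(\chi)|+1.$$
Together with (7), this gives
$$\tfrac12|\hat v(\chi)|\le|\langle\Pi\chi,W^*\chi\rangle|+|\langle Z\chi,\chi\rangle|\le\big(1+|\hat v(\chi)|\big)\|\Pi\chi\|_2+\|Z\chi\|_2.$$
Using $\min\{1,t\}\le2t/(1+t)$, we obtain
$$\min\{1,|\hat v(\chi)|\}\le4\big(\|\Pi\chi\|_2+\|Z\chi\|_2\big).$$
Squaring and summing over $\chi$ gives $\rho(v)\le32\cdot18\,N\bar\Gamma=576N\bar\Gamma$. Since $\hat v$ is bounded and $\rho(v)$ is finite, $v\in L_2$. Hence $\Theta(N)\le4\bar\Gamma+576\bar\Gamma$. ∎

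### Proof of Theorem 3: lower bound

First take labels uniform on $\{1,2\}$ and the two constant models. Since $\varphi(0)=0$ and $\varphi(1)=1$, Khintchine's inequality gives

$$\Delta\ge\mathbb E\left|\tfrac1n\mathrm{Bin}(n,\tfrac12)-\tfrac12\right|\ge c/\sqrt n\tag{8}$$

with an absolute constant $c>0$. If $b=0$, then $\Psi_1\le n^{-1/2}$ and we are done.

Assume $b\ne0$. Then $\Theta(N)>0$, because some Fourier coefficient of $b$ is nonzero. The function $\Theta$ is nonincreasing. It is continuous because it is finite and concave in $1/N$, and it tends to $0$ as $N\to\infty$ because $L_2$ is dense in $L_1$. We can therefore choose $N$ such that

$$\Theta:=\Theta(N)=\min\{1/40,\ 10^{-6}N/n\}.\tag{9}$$

Run Algorithm 1 with this $N$ for $j=0,\dots,n$, on uniform inputs with label $1$.

*Step 1: each sample has bounded influence.* Put $D_j=u_j(x_j)-u_{j-1}(x_j)$ and $g=f_j-f_{j-1}$. Lemma 4 gives $0\le NQ(g)\le D_j$. For any $v$ with $\eta=\|b-v\|_1\le1$, Lemma 3 gives
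$$D_j\le2\eta+\sqrt{5\rho(v)Q(g)}\le2\eta+\sqrt{5\rho(v)D_j/N}\le2\eta+\frac{5\rho(v)}{2N}+\frac{D_j}2.$$
Since $\Theta<1$, the restriction $\eta\le1$ does not change the infimum defining $\Theta$. Hence, for all inputs,

$$0\le D_j\le5\Theta\le1/8.\tag{10}$$

*Step 2: the solution is usually small.* Comparing $f_j$ with $f_0=0$ in Lemma 4 gives $NQ(f_j)\le\sum_{i\le j}u_j(x_i)$. The function $u_{j-1}$ is independent of $x_j$, and it has mean zero because $\int b=0$. By symmetry of $f_j$ in its inputs,
$$\mathbb E\,Q(f_j)\le\frac jN\,\mathbb E\,u_j(x_j)=\frac jN\,\mathbb E D_j\le\frac{5n\Theta}N\le5\cdot10^{-6}.$$
So, for each $1\le j\le n$, the event $Q(f_{j-1})\le10^{-5}$ has probability at least $1/2$.

*Step 3: the influence is large on average.* Fix $x_1,\dots,x_{j-1}$ in this event. The sets
$$\Omega=\{|f_{j-1}|\le\tfrac12\},\qquad O=\{|u_{j-1}|\le\tfrac12\}$$
have complements of measure at most $4\cdot10^{-5}$. If $|g|\le\frac12\mathbf 1_\Omega$, then both $f_{j-1}\pm g$ are feasible. The derivative of $J_{j-1}$ at $f_{j-1}$ in direction $g$ therefore vanishes, and
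$$J_{j-1}(f_{j-1}+g)=J_{j-1}(f_{j-1})-\tfrac N2Q(g).$$
Combining this with $J_j(f_j)\ge J_j(f_{j-1}+g)$ and $J_{j-1}(f_j)\le J_{j-1}(f_{j-1})$ gives $D_j\ge Bg(x_j)-\frac N2Q(g)$. Thus
$$\Gamma_\Omega(x_j)\le D_j\le5\Theta\le1/8$$
for every value of $x_j$. Lemma 1 applies and yields

$$\int_O D_j\,dx_j\ge\int_O\Gamma_\Omega\ge\frac\Theta{580}-4\cdot10^{-5}\cdot5\Theta\ge\frac\Theta{1000}.\tag{11}$$

*Step 4: from influence to the gap.* Let $\psi(u)=1-\varphi(\tau-\alpha u/(2s))$ for $|u|\le2s$. This function is nondecreasing with values in $[0,1]$, and $\psi'\ge c_\tau$ on $[-1,1]$ by Lemma 2. By (10), the increment $\psi(u_j(x_j))-\psi(u_{j-1}(x_j))$ is always nonnegative, and it is at least $c_\tau D_j$ when $x_j\in O$. With $t_j=\mathbb E\int\psi(u_j)\in[0,1]$, inequality (11) gives
$$\mathbb E\,\psi(u_j(x_j))\ge t_{j-1}+c_\tau\Theta.$$

The model $h^{(j)}$ does not depend on $x_{j+1},\dots,x_n$. By (4) and symmetry,
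$$\Delta\ge\mathbb E\big[U(h^{(j)})-U_{\mathcal S}(h^{(j)})\big]=\frac jn\big(\mathbb E\,\psi(u_j(x_j))-t_j\big).$$
For $n/2<j\le n$, it follows that $c_\tau\Theta\le2\Delta+t_j-t_{j-1}$. There are at least $n/2$ such indices, and averaging over them gives $c_\tau\Theta\le2\Delta+2/n$. By (8), $\Theta\le C_\tau\Delta$.

*Step 5: comparison with $\Psi_1$.* If $\Theta=1/40$, the lower bound follows. Otherwise $N=10^6n\Theta$ by (9). Choose $v$ with $\|b-v\|_1+\rho(v)/N\le2\Theta$, and put $w=1+v/s$. Then
$$s\|p-w\|_1\le2\Theta,\qquad K_1(w)\le1+\rho(v)\le1+2\cdot10^6n\Theta^2.$$
Hence $\Psi_1\le1500\,\Theta+n^{-1/2}\le C_\tau\Delta$.

Finally, suppose that $G$ is infinite. Haar measure is then nonatomic, so indicator functions are weak-\* dense among $[0,1]$-valued functions. By equicontinuity, $T_p$ takes bounded weak-\* convergent sequences to uniformly convergent ones. The scores of the two-class models used above are therefore uniform limits of scores of deterministic models. ∎

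### Proof of Theorem 3: upper bound

We use two published results. Below, $C$ is an absolute constant.

**(a) Generic chaining and majorizing measures [18].** For bounded $\mathcal T\subset\mathbb R^n$, let
$$\gamma_2(\mathcal T)=\inf\ \sup_{t\in\mathcal T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(t,\mathcal T_k).$$
The distance is Euclidean, and the infimum is over subsets $\mathcal T_k\subseteq\mathcal T$ with $|\mathcal T_0|=1$ and $|\mathcal T_k|\le2^{2^k}$. If $\zeta$ is a vector of independent random signs and $\mathsf g$ is a standard Gaussian vector, then
$$\mathbb E\sup_{t\in\mathcal T}\langle\zeta,t\rangle\le C\gamma_2(\mathcal T),\qquad\gamma_2(\mathcal T)\le C\,\mathbb E\sup_{t\in\mathcal T}\langle\mathsf g,t\rangle.$$

**(b) Covering by pseudo-dimension [19, 20].** For $0<t\le1$, a subset of $[0,1]^n$ of pseudo-dimension at most $m\ge1$ has a Euclidean $t\sqrt n$-net of size at most $(C/t)^{2m}$. An affine space of dimension $m$ has pseudo-dimension at most $m$. Applying a nondecreasing function to all coordinates does not increase pseudo-dimension.

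Extend $\varphi$ to $\mathbb R$ by constants, and put $\phi(u)=1-\varphi(1-u/s)$. By Lemma 2, $\phi$ is nondecreasing, $[0,1]$-valued and $\lambda$-Lipschitz with $\lambda=C_\tau$. Fix $w$, and put $v=sw$ and $\eta=s\|p-w\|_1$. Since $|sT_ph_y-T_vh_y|\le\eta$, symmetrization gives

$$\mathbb E\sup_h(U-U_{\mathcal S})\le2\lambda\eta+\frac2n\,\mathbb E\sup_h\sum_i\zeta_i\,\phi\big(T_vh_{y_i}(x_i)\big).\tag{12}$$

Let $\Lambda=\{\chi:|\hat v(\chi)|^2>L\}$, which is closed under conjugation. Split $v=v_1+v_2$ into real functions with $\hat v_1=\hat v\mathbf 1_\Lambda$. Then $K_L(w)=L|\Lambda|+\|v_2\|_2^2$.

Fix the training set. The vectors $(T_{v_1}h_{y_i}(x_i))_i$ lie in a linear space $\mathcal V\subseteq\mathbb R^n$ of dimension at most $m=\max\{1,L|\Lambda|\}$. Let $\mathcal E$ be the set of vectors $(T_{v_2}h_{y_i}(x_i))_i$. Since $\sum_y\|h_y\|_2^2\le1$, Cauchy–Schwarz gives
$$\mathbb E\sup_{z\in\mathcal E}\langle\mathsf g,z\rangle\le\mathbb E\Big(\sum_y\Big\|\sum_{i:y_i=y}\mathsf g_i\,v_2(\cdot-x_i)\Big\|_2^2\Big)^{1/2}\le\sqrt n\,\|v_2\|_2.$$
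By (a), there are sets $\mathcal E_k\subseteq\mathcal E$ of size at most $2^{2^k}$ such that
$$\sup_{z\in\mathcal E}\sum_k2^{k/2}\operatorname{dist}(z,\mathcal E_k)\le C\sqrt n\,\|v_2\|_2.$$

Let $\mathcal T=\phi(\mathcal V+\mathcal E)$, with $\phi$ applied coordinatewise. By (b), for each $z'\in\mathcal E_k$ the set $\phi(\mathcal V+z')$ has a net of size at most $2^{2^k}$ and radius $C\sqrt n\,2^{-2^k/(2m)}$. Let $\mathcal T_{k+1}$ be the union of these nets, which has size at most $2^{2^{k+1}}$. Let $\mathcal T_0$ be any single point of $\mathcal T$. For $a\in\mathcal V$ and $z\in\mathcal E$,
$$\operatorname{dist}(\phi(a+z),\mathcal T_{k+1})\le\lambda\operatorname{dist}(z,\mathcal E_k)+C\sqrt n\,2^{-2^k/(2m)}.$$
The diameter of $\mathcal T$ is at most $\sqrt n$, and $\sum_k2^{k/2}2^{-2^k/(2m)}\le C\sqrt m$. Hence
$$\gamma_2(\mathcal T)\le C\sqrt n\,\big(\lambda\|v_2\|_2+\sqrt m\big).$$
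Substituting into (12) by (a) and optimizing over $w$ gives $\Delta\le C_\tau(\Psi_L+n^{-1/2})$.

If $\eta<1$, the trivial character gives $\sqrt{K_L(w)}\ge1-\eta$. Thus $\Psi_L\ge n^{-1/2}$, and the last term is absorbed. The bound $\Delta\le1$ is immediate. ∎

### Proof of Corollary 1

Changing one training sample changes $\sup_h(U-U_{\mathcal S})$ by at most $1/n$. By McDiarmid's inequality, this supremum is at most $\Delta+\sqrt{\ln(2/\delta)/(2n)}$ with probability at least $1-\delta/2$.

Given the training set and the model, $\widetilde n$ is a sum of $n$ independent indicators with total mean $nU_{\mathcal S}(\mathcal A_{\mathcal S})$. By Hoeffding's inequality, $U_{\mathcal S}(\mathcal A_{\mathcal S})\le\widetilde n/n+\sqrt{\ln(2/\delta)/(2n)}$ with probability at least $1-\delta/2$. Theorem 3 now gives (3).

If $\tau\le1/2$, a sample declared stable has a strict majority of correct neighbors, so the vote errs with probability at most $U(\mathcal A_{\mathcal S})$. The model itself errs only if the vote errs or the two disagree. ∎

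## Appendix B. Proof of Corollaries 2–4

### Proof of Corollary 2

For real $t\ge1$, let $r(t)=\#\{\chi:t|\hat p(\chi)|^2\ge1\}\ge1$. If $s\|p-w\|_1\le1/2$, each character counted by $r(\kappa)$ has $s|\hat w(\chi)|\ge1/2$. Hence
$$\Psi_1\ge\tfrac12\min\big\{1,\sqrt{r(\kappa)/n}\big\}.$$
Taking $w=p$ gives
$$\Psi_1\le\sqrt{K_1(p)/n},\qquad K_1(p)=\int_0^1r(\kappa/t)\,dt.$$
Each function in Table 1 satisfies $\int_0^1K_{\rm eff}(\kappa/t)\,dt\le C_dK_{\rm eff}(\kappa)$. It therefore suffices to show that $r(t)\asymp K_{\rm eff}(t)$ for large $t$. We index characters by $k\in\mathbb Z^d$, and constants may depend on $d,\varepsilon,\sigma$.

*Gaussian.* Here $\hat p(k)=e^{-2\pi^2\sigma^2|k|^2}$. Thus $r(t)$ counts the lattice points in a ball of radius $\sqrt{\ln t}/(2\pi\sigma)$.

*Cube.* Here $|\hat p(k)|=\prod_j|\sin(\pi\varepsilon k_j)/(\pi\varepsilon k_j)|$, where a factor with $k_j=0$ equals $1$. This is at most $C\prod_j(1+|k_j|)^{-1}$. Conversely, at least one integer $i$ in each pair $\{2l-1,2l\}$ has $|\sin(\pi\varepsilon i)|\ge\frac12\sin(\pi\varepsilon)$. Both bounds on $r(t)$ now follow from the standard count
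$$\#\{l\in\mathbb Z_{\ge1}^d:l_1\cdots l_d\le R\}\asymp R\,(\ln eR)^{d-1},$$
applied with $R\asymp\sqrt t$.

*Ball.* The asymptotics of the Bessel function $J_{d/2}$ give
$$\hat p(k)=c\,|k|^{-(d+1)/2}\Big(\cos\big(2\pi\varepsilon|k|-\tfrac{(d+1)\pi}4\big)+O(|k|^{-1})\Big).$$
Hence $r(t)\le Ct^{d/(d+1)}$. For nonzero $k$ in the cone $k_1\ge|k|/2$, let $k'=k+(1,0,\dots,0)$. Then $|k'|-|k|\in[1/2,1]$, so the two phases differ by an amount in $[\pi\varepsilon,2\pi\varepsilon]\subset(0,\pi)$. At least one of the two cosines is therefore bounded away from zero. Counting these pairs up to radius $c't^{1/(d+1)}$, for small $c'>0$, gives the matching lower bound.

The last column of Table 1 restates the condition $K_{\rm eff}(\kappa)=o(n)$. ∎

### Proof of Corollary 3

Taking $w=p$ gives $K_L(p)\le\kappa\|p\|_2^2=\kappa\varepsilon^{-d}$, which proves the upper bound.

For the lower bound, let $g$ be the indicator of the cube. Then $T_pg(x)=\prod_j(1-|x_j|/\varepsilon)_+$ for $x\in[-\frac12,\frac12]^d$. Thus
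$$sT_pg(0)=s,\qquad\|g\|_2=\varepsilon^{d/2},\qquad\|sT_pg\|_2=s(2\varepsilon/3)^{d/2}\le\varepsilon^{d/2}.$$
Suppose that $s\|p-w\|_1\le1/2$. Lemma 3 with $a=sp$ and $v=sw$ gives
$$s\le\tfrac12+3\varepsilon^{d/2}\sqrt{K_1(w)},$$
so $K_1(w)\ge\kappa\varepsilon^{-d}/36$. Hence $\Psi_1\ge\min\{\frac12,\frac16\sqrt{\kappa\varepsilon^{-d}/n}\}$, and Theorem 3 applies. ∎

### Proof of Corollary 4

Since $q$ is positive and nonconstant, $I>0$ and $V>0$. For fixed $\theta>0$, put
$$M_\theta=\exp\big(dI+\theta\sqrt{dV\ln\kappa}\big).$$
When $\xi\sim p$, the variable $\ln p(\xi)$ is a sum of $d$ bounded iid terms with mean $I$ and variance $V$. By the moderate deviation principle [21, Theorem 3.7.1], such a sum exceeds its mean by $t\sqrt{dV}$ with probability $e^{-(1+o(1))t^2/2}$ whenever $t\to\infty$ and $t=o(\sqrt d)$. Therefore

$$s\int_{\{p>M_\theta\}}p=\kappa^{(1-\theta^2)/2+o(1)}.\tag{13}$$

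*The case $\beta>1$.* Choose $1<\theta<\beta$ and $w=p\mathbf 1_{\{p\le M_\theta\}}$. By (13), $s\|p-w\|_1\to0$. Also $K_L(w)\le\kappa\|w\|_2^2\le\kappa M_\theta=o(n)$, because $\ln\kappa=o(\sqrt{d\ln\kappa})$. Hence $\Psi_L\to0$.

*The case $\beta<1$.* Choose $\max\{\beta,0\}<\theta<1$ and $g=\mathbf 1_{\{p>M_\theta\}}$. Then $\|g\|_2^2\le1/M_\theta$, and $sT_pg(0)\to\infty$ by (13). We claim that $\|sT_pg\|_2\le\|g\|_2$ for large $d$.

Let $F(z)=\int q(\xi)\ln q(\xi+z)\,d\xi$ on $G_0$. Gibbs' inequality gives $F\le I$, and Jensen's inequality gives $\int F=\int\ln q\le0$. Let $q_0=\inf q>0$, and let $\xi,\xi'$ be independent with density $p$. For any $x\in G$, the variable $x_j-\xi'_j$ has density at least $q_0$. Consequently,
$$I-\mathbb E\ln q(x_j-\xi'_j+\xi_j)=\mathbb E\big[I-F(x_j-\xi_j')\big]\ge q_0\int(I-F)\ge q_0I.$$
Since $M_\theta\ge e^{dI}$, Hoeffding's inequality gives $\mathbb E\,g(x-\xi'+\xi)\le e^{-cd}$ uniformly in $x$, with $c=c(q)>0$. Thus
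$$\|T_pg\|_2^2=\int g(x)\,\mathbb E\,g(x-\xi'+\xi)\,dx\le e^{-cd}\|g\|_2^2.$$
The claim follows because $\ln\kappa=o(d)$.

For large $d$ and any $w$ with $s\|p-w\|_1\le1$, Lemma 3 now gives
$$2\le sT_pg(0)\le1+3\sqrt{K_1(w)/M_\theta}.$$
Hence $K_1(w)\ge M_\theta/9\ge n$. It follows that $\Psi_1\ge1$, and Theorem 3 gives $\Delta\ge c_\tau$. ∎
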